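# Read-Once Query Answering without Self-Joins: A Short Proof using Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Perduca and Tannen showed how to decide, from its *co-table graph*, whether the event expression of a boolean conjunctive query without self-joins is read-once, and how to compute the read-once form when it exists. We give a short, self-contained proof of their theorem. We pair the co-table graph with a *conflict graph* on the same tuples. The algorithm then just splits sets of tuples into connected components of one graph or the other, and its completeness follows without any invariant of the recursion. Given the co-table graph, the running time is $O((m_C+n)\min(k,\sqrt n))$ for $k$ tables, $n$ tuples and $m_C$ edges. This is the original bound less one term. We also reprove, again with one term fewer, their bound for computing the co-table graph from a provenance graph.

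## 1 Introduction

In a tuple-independent probabilistic database, each tuple is present with its own probability, independently of the others. The answer to a boolean query is described by an *event expression*, a boolean formula whose variables are the tuples. Computing its probability is #P-hard already for some conjunctive queries [4]. The computation is easy, however, if the expression is written in *read-once form*, with every variable occurring once, because the operands of each operation are then independent.

**Example 1.** Let $Q() :- R(x),S(x,y),T(y)$. Let $R$ contain $r_1=(1)$, $r_2=(2)$, $r_3=(3)$, let $S$ contain $s_1=(1,1)$, $s_2=(2,1)$, $s_3=(3,2)$, and let $T$ contain $t_1=(1)$, $t_2=(2)$. With $+$ for disjunction and $\cdot$ for conjunction, the event expression is
$$r_1s_1t_1+r_2s_2t_1+r_3s_3t_2=(r_1s_1+r_2s_2)t_1+r_3s_3t_2 .$$
The right-hand side is a read-once form.

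**Problem.** For a boolean conjunctive query $Q$ without self-joins and an instance $I$, find a read-once form of the event expression $Q(I)$, or report that there is none.

The main theorem of Roy, Perduca and Tannen [13, Theorem 2] solves this problem from the co-table graph, by alternating *row* and *table decompositions*. Their proof rewrites the query during the recursion and shows that the rewriting preserves the answer. It also shows that the two decompositions exclude each other, and matches the run of the algorithm, level by level, with the canonical read-once tree.

We keep their decompositions but need none of these three arguments. Say that two tuples *conflict* if they are in the same table, or if their tables are joined by the query but the tuples never occur in a common implicant. Two observations give correctness.

- The prime implicants are exactly the conflict-free choices of one tuple per table. So the query can be forgotten from the start.
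- In a read-once form, no co-table edge runs between two operands of a sum, and no conflict runs between two operands of a product. So, if such a form exists, *every* set of at least two tuples can be split, and the algorithm cannot get stuck.

**Roadmap.** Section 2 gives the definitions. Section 3 computes the co-table graph. Section 4, which does not depend on Section 3, proves the main theorem. Sections 5–7 contain comparisons, related work and conclusions. The appendices prove one standard lemma and compare our algorithm with the pseudocode of [13].

## 2 Preliminaries

Throughout, the query is **boolean, conjunctive and without self-joins**:
$$Q() :- R_1(\mathbf x_1),\dots,R_k(\mathbf x_k).$$
The tables $R_i$ are distinct. Each $\mathbf x_i$ is a list of at most $\alpha$ first-order (FO) variables and constants, with repetitions allowed. The instance $I$ has $n$ tuples, which also serve as boolean variables. Tuples of different tables are regarded as different.

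A **witness** is a set $\{t_1,\dots,t_k\}$, with $t_i\in R_i$, such that a single valuation of the FO variables sends every $\mathbf x_i$ to $t_i$. The **event expression** is
$$f=Q(I)=\sum_{w\text{ a witness}}\ \prod_{t\in w}t .$$
All witnesses have size $k$, so they are exactly the prime implicants (minimal true sets) of $f$. Let $V$ be their union. If $V$ is empty we simply report $f=0$, so assume that it is not.

Two distinct tuples **co-occur** if some witness contains both. We use three graphs from [13].

- The **co-occurrence graph** $G_{co}$ has vertex set $V$ and joins tuples that co-occur.
- The **table-adjacency graph** $G_T$ joins two tables, called *adjacent*, if their subgoals share an FO variable.
- The **co-table graph** $G_C$ has vertex set $V$ and joins tuples that co-occur and lie in adjacent tables.

They have $m_{co}$, $m_T$ and $m_C$ edges respectively. Graphs are given by adjacency lists, each tuple is labeled with its table, and $G[U]$ is the subgraph of $G$ induced by $U$.

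A **read-once form** is a formula over $+$ and $\cdot$, viewed as a tree, whose leaves are distinct variables. We call $f$ **read-once** if it is equivalent to such a formula. The next lemma is standard [6, 7]; Appendix A has a proof.

**Lemma 1.** *If $F$ is a read-once form of $f$, then its set of leaves is $V$, and two leaves co-occur if and only if their least common ancestor is a $\cdot$-node. Moreover, $F$ is unique up to associativity and commutativity.*

The **provenance graph** $H$ of a select-project-join plan for $Q$ is a rooted DAG whose leaves are the tuples of $V$. A tuple produced by a join is a $\cdot$-node over the tuples joined. A tuple produced by a projection is a $+$-node over the tuples that project to it. Nodes that do not contribute to the answer are discarded. The *monomials* of a node are obtained by multiplying out its expression. By construction, they list the derivations of the corresponding tuple [9], so the monomials of the root are the witnesses. We write $m_H$ for the number of edges of $H$, and ignore the trivial case $m_H=0$.

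## 3 Computing the Co-Table Graph

The following is [13, Theorem 1] without its additive term $\beta_Hm_{co}$, where $\beta_H$ is the width of $H$.

**Theorem 1.** *Given a boolean conjunctive query without self-joins and the provenance graph $H$ of any plan for it on $I$,*

1. *$G_{co}$ can be computed in time $O(|V|\,m_H)$, and*
2. *$G_T$ and $G_C$ can be computed in time $O(|V|\,m_H+k^2\alpha\log\alpha)$.*

We find the neighbors of one tuple at a time, using a boolean version of Darwiche's upward and downward passes through a circuit [5].

**Lemma 2.** *Fix $x\in V$. Evaluate $H$ with the other tuples of the table of $x$ set to false, and all remaining tuples set to true. A tuple $y\ne x$ co-occurs with $x$ if and only if a path of true nodes leads from the root to $y$.*

*Proof.* For a true node $u$, let $L(u)$ be the set of variables that appear in true monomials of $u$. If $u$ is internal, then $L(u)$ is the union of $L(v)$ over its true children $v$. For a $+$-node this is immediate. For a $\cdot$-node all children are true, so a true monomial of one child extends to a true monomial of $u$.

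Hence $L(\text{root})$ is the set of leaves reachable through true nodes. The true monomials of the root are exactly the witnesses containing $x$. ∎

*Proof of Theorem 1.* For each $x\in V$, Lemma 2 requires one evaluation and one search of $H$, which take time $O(m_H)$. This gives $G_{co}$. Sorting and intersecting the FO variables of each pair of subgoals gives the adjacency matrix of $G_T$ in time $O(k^2\alpha\log\alpha)$. To obtain $G_C$, keep the edges of $G_{co}$ between adjacent tables. ∎

## 4 Computing the Read-Once Form

We now prove the main theorem. The time bound stated in [13] has the additional term $m_T\alpha\log\alpha$.

**Theorem 2.** *Let $Q$ be a boolean conjunctive query without self-joins on $k$ tables, and let $I$ be an instance with $n$ tuples. Given the co-table graph $G_C$, the call $\mathrm{Split}(V)$ of the algorithm below*

1. *decides whether $Q(I)$ is read-once and, if it is, returns its unique read-once form, and*
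2. *takes time $O((m_C+n)\min(k,\sqrt n))$.*

### 4.1 Algorithm Split

**Definition 1.** Two distinct tuples of $V$ **conflict** if they lie in the same table, or lie in adjacent tables and are not joined in $G_C$. The **conflict graph** $D$ has vertex set $V$ and joins the conflicting pairs.

Thus tuples joined in $G_C$ always co-occur, and tuples joined in $D$ never do. The graph $D$ will not be built explicitly.

> **Algorithm** $\mathrm{Split}(U)$, for a nonempty set $U\subseteq V$
>
> 1. If $U=\{t\}$, return $t$.
> 2. *(Table decomposition.)* If $D[U]$ has components $U_1,\dots,U_\ell$ with $\ell\ge2$, return $\mathrm{Split}(U_1)\cdots\mathrm{Split}(U_\ell)$.
> 3. *(Row decomposition.)* If $G_C[U]$ has components $U_1,\dots,U_\ell$ with $\ell\ge2$, return $\mathrm{Split}(U_1)+\dots+\mathrm{Split}(U_\ell)$.
> 4. Abort the whole computation and report "not read-once".

This is the algorithm CompRO of [13] with its query rewriting deleted. The deletion changes neither the decompositions nor the output (Appendix B).

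### 4.2 Correctness

For nonempty $U\subseteq V$, let $W(U)$ be the family of conflict-free subsets of $U$ that meet every table met by $U$. Each member has exactly one tuple from each of these tables. Put
$$f_U=\sum_{w\in W(U)}\ \prod_{t\in w}t ,$$
and call $U$ **covered** if each of its tuples lies in a member of $W(U)$.

**Lemma 3.** *$W(V)$ is the set of witnesses. In particular, $V$ is covered and $f_V=f$.*

*Proof.* A witness meets every table and is conflict-free. Conversely, let $\{t_1,\dots,t_k\}\in W(V)$, with $t_i\in R_i$. Each $t_i$ lies in some witness, so there is a unique valuation $\nu_i$ of the FO variables of $\mathbf x_i$ that sends $\mathbf x_i$ to $t_i$.

If $\mathbf x_i$ and $\mathbf x_j$ share a variable, then $t_i$ and $t_j$ co-occur, since they do not conflict. So $\nu_i$ and $\nu_j$ agree on their shared variables. The union of the $\nu_i$ is therefore a valuation, and $\{t_1,\dots,t_k\}$ is a witness. ∎

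**Lemma 4 (Soundness).** *Let $U$ be covered.*

- *(a) If Step 2 splits $U$, then the parts are covered, no two of them meet the same table, and $f_U=\prod_jf_{U_j}$.*
- *(b) If Step 3 splits $U$, then the parts are covered, each meets every table met by $U$, and $f_U=\sum_jf_{U_j}$.*

*Consequently, every call in the run of $\mathrm{Split}(V)$ is on a covered set, and a run that does not abort returns a read-once form of $f$.*

*Proof.* (a) The tuples of one table form a clique of $D$, so no two parts meet the same table. There are no conflicts between parts. Hence the members of $W(U)$ are exactly the unions $w_1\cup\dots\cup w_\ell$ with $w_j\in W(U_j)$. This gives the product formula and shows that the parts are covered.

(b) Step 2 did not apply, so $D[U]$ is connected. Conflicts occur only within a table or between adjacent tables, so the tables met by $U$ induce a connected subgraph of $G_T$. In any $w\in W(U)$, tuples of adjacent tables are joined in $G_C$. Thus $G_C[w]$ is connected, and $w$ lies within one part.

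Since $U$ is covered, every part contains such a $w$, and so meets every table met by $U$. Hence $W(U_j)$ consists of the members of $W(U)$ contained in $U_j$. This gives the sum formula and shows that the parts are covered.

The last assertion follows by induction from Lemma 3, because $f_{\{t\}}=t$ and the parts of a split are disjoint. ∎

**Lemma 5 (Completeness).** *If $f$ is read-once, then for every $U\subseteq V$ with $|U|\ge2$, at least one of $G_C[U]$ and $D[U]$ is disconnected. In particular, the algorithm does not abort.*

*Proof.* Let $v$ be the least common ancestor of $U$ in a read-once form of $f$. The children of $v$ divide $U$ into at least two nonempty classes, and any two tuples from different classes have least common ancestor $v$. Apply Lemma 1. If $v$ is a $+$-node, no such pair co-occurs, so $G_C$ has no edge between classes. If $v$ is a $\cdot$-node, every such pair co-occurs, so $D$ has no edge between classes. ∎

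Lemmas 4 and 5, with the uniqueness in Lemma 1, prove part 1 of Theorem 2.

### 4.3 Time Complexity

The following bounds hold whether or not the run aborts.

**One call takes time linear in the size of $G_C[U]$.** Let $n_i$ be the number of tuples of $U$ in $R_i$, and let $e_{ij}$ be the number of edges of $G_C[U]$ between $R_i$ and $R_j$. Since $U$ is covered, $W(U)$ is nonempty. So two tables met by $U$ are adjacent exactly when $e_{ij}>0$, and $D[U]$ has an edge between them exactly when
$$0<e_{ij}<n_in_j .$$
One scan of the adjacency lists, table by table, finds all nonzero $e_{ij}$. (Use one global array of $k$ counters, and reset only the entries touched.) Each table is a clique of $D$, so a graph search on the tables now gives the components of $D[U]$. Finding the components of $G_C[U]$ and forming the induced subgraphs for the recursive calls also take linear time.

**The recursion has depth $O(\min(k,\sqrt n))$.** A component of a graph is connected in that graph, so Steps 2 and 3 alternate along any path of the recursion tree. Suppose that a path has $s$ row decompositions, applied to sets that meet $k_1,\dots,k_s$ tables. By Lemma 4(a), each intervening table decomposition loses a table, so
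$$k\ge k_1>\dots>k_s\ge1 .$$
By Lemma 4(b), the $i$-th row decomposition leaves a part with at least $k_i$ tuples off the path. These parts are disjoint, so
$$n\ge k_1+\dots+k_s\ge s(s+1)/2 .$$
Hence $s\le\min(k,\sqrt{2n})$, and the path has at most $2s+1$ decompositions.

Calls at the same depth work on disjoint subsets of $V$, so together they take time $O(m_C+n)$. Multiplying by the depth proves part 2 of Theorem 2. ∎

**Example.** In Example 1, $D$ is connected, because $r_1$ conflicts with $s_2$ and $s_1$ conflicts with $t_2$. Step 3 gives $\{r_1,r_2,s_1,s_2,t_1\}$ and $\{r_3,s_3,t_2\}$. The second set is conflict-free and yields $r_3s_3t_2$. In the first, Step 2 splits off $t_1$, and Step 3 then separates $\{r_1,s_1\}$ from $\{r_2,s_2\}$. The output is $(r_1s_1+r_2s_2)t_1+r_3s_3t_2$.

If we add $(1,2)$ to $S$, both $D$ and $G_C$ are connected, so the new expression is not read-once.

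## 5 Discussion of the Time Complexity and the Proof

**The whole algorithm.** Starting from $Q$ and $H$, Theorems 1 and 2 solve the problem in time
$$O\big(nm_H+k^2\alpha\log\alpha+(m_C+n)\min(k,\sqrt n)\big).$$
If the expression is read-once, $O(n)$ further arithmetic operations give its probability. We do not improve the cost of building $H$, whose size can be exponential in $k$.

**Comparison with the original proof.** There are four savings over [13].

- Lemma 5 holds for every set of at least two tuples. We need not identify the recursive calls with nodes of the read-once tree. Nor do we need to know that $f_U$ is read-once, or that $G_C[U]$ is the co-table graph of a smaller instance.
- In the proof of Theorem 2, valuations appear only in Lemma 3. There are no modified subqueries whose meaning and cost must be analyzed.
- Testing conflicts first supplies the connectivity that a row decomposition needs. No exclusion lemma is used, and disconnected queries and single tables need no separate treatment.
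- Lemma 2 finds the whole neighborhood of a tuple at once. We need not count how often a pair of tuples is met in $H$.

## 6 Related Work

The co-table graph, both decompositions, and the original forms of both theorems are due to Roy, Perduca and Tannen [13]. Our depth estimate is a condensed version of their counting argument. Theirs is the only earlier proof of the main theorem that we know.

The combinatorial study of read-once functions goes back to Gurvich [10]; see [7] for a survey. Golumbic, Mintz and Rotics [8] recognize these functions from an irredundant DNF. Sen, Deshpande and Getoor [14] showed that, for conjunctive queries without self-joins, it suffices to test whether $G_{co}$ is a cograph, which can be done in linear time [3]. That route does not give Theorem 2, because $G_{co}$ can have $\Theta(n^2)$ edges when $G_C$ has none. Makhija and Gatterbauer [12] recover read-once forms by a flow method, within a study of minimal factorizations. Their guarantee concerns data complexity.

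Lemma 5 adapts the classical argument that every induced subgraph of a cograph with at least two vertices is disconnected or has a disconnected complement [2]. Our graphs $G_C$ and $D$ need not be complementary. The argument only requires one to lie in $G_{co}$ and the other in its complement.

In the language of constraint satisfaction, $D$ is the complement of the *microstructure* [11] of a binary instance whose variables are the tables; see also [1]. Our contribution is the use of this graph to shorten the analysis of the co-table algorithm.

## 7 Conclusions and Future Work

For a boolean conjunctive query without self-joins, Lemmas 4 and 5 give a simple characterization. A nonzero event expression is read-once exactly when no set of two or more tuples of $V$ induces a connected subgraph in both the co-table graph and the conflict graph. When the algorithm aborts, its current set is such an obstruction.

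We have not addressed self-joins, or whether an equally simple algorithm can run in time $O(m_C+n)$.

## Appendix A: Proof of Lemma 1

Let $A$ and $B$ be read-once forms on disjoint variables. The minimal true sets of $A+B$ are those of $A$ together with those of $B$. The minimal true sets of $A\cdot B$ are the unions of one for $A$ and one for $B$. By induction, every leaf of $F$ lies in a minimal true set, and two leaves lie in a common one exactly when their least common ancestor is a $\cdot$-node.

For uniqueness, use associativity to make the operations alternate, each with at least two operands. Let $U$ be the set of leaves below an internal node $v$.

- If $v$ is a $+$-node, then $G_{co}[U]$ has no edges between different children. Each child is a leaf or a $\cdot$-node, so its leaves induce a connected graph. Thus $G_{co}[U]$ is disconnected, and its components are the leaf sets of the children.
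- If $v$ is a $\cdot$-node, then $G_{co}[U]$ is connected. By the symmetric argument, the leaf sets of the children are the components of its complement.

So $G_{co}$ determines $F$ from the root down, up to the order of operands. ∎

## Appendix B: Relation to Algorithm CompRO

This appendix is not used in the proofs. It checks that Split makes the same decompositions as CompRO [13, Algorithms 2–4].

CompRO marks an edge of $G_T$ with "$-$" exactly when the two tables contain a conflicting pair of current tuples. Its table decomposition is therefore our Step 2. Its row decomposition is our Step 3. On a single table it returns the sum of the tuples, as Steps 1 and 3 do. Below the first call, its flag only skips the test that has just produced the current component, and that test cannot succeed again.

At the first call, [13] uses whichever decomposition succeeds, after treating the components of $G_T$ separately and multiplying the results. Step 2 includes this separation. When $G_T$ is connected, the order of the two tests is immaterial. Indeed, if $D$ is disconnected, then some two adjacent tables lie in different components of $D$, and so are completely joined in $G_C$. Every tuple of $V$ is linked to these tables through a witness, so $G_C$ is connected.

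Finally, CompRO renames FO variables after each table decomposition. No test depends on the renamed queries, and they do not enter the output. Part 1 of Theorem 2 therefore holds for CompRO as well.

Part 2 concerns the algorithm with the renaming deleted. If the renaming is carried out afresh in every call, even the bound stated in [13] can be exceeded. For example, join two tables on $\alpha$ common variables, and let their tuples form $n/2$ matching pairs. Then $n/2$ calls each rename $\alpha$ variables, at total cost $\Omega(n\alpha)$, whereas that bound is $O(\alpha\log\alpha+n)$. Split returns the same formula in time $O(n)$.
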